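\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,parskip}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\bin}{\hat\beta_{in}}
\newcommand{\bout}{\hat\beta_{out}}

\begin{document}
\title{Multi-Split False Discovery Control at Full-Sample Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-split method gives error control after an arbitrary screening algorithm. It pays three times: its tests use half of the data, the aggregation inflates the p-values, and its bound on the false discovery rate (FDR) carries a factor $\log p$. We show that all three losses can be removed together. A harmonic mean, taken over random splits, is an e-value for every design, every algorithm and all independent symmetric errors. It yields FDR control in finite samples, up to a term for failed screening. When the half-sample estimators are asymptotically linear, the resulting bound converges to the exact worst-case FDR of the full-sample Benjamini--Hochberg procedure, for every correlation structure and any number of discoveries. A version that requires only sorting matches that procedure at its nominal level when dependence is weak and discoveries are numerous. We also prove that every rule which relies on the validity of p-values alone must lose the factor $\log p$, even on independent data.
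\end{abstract}

\section{Introduction}
A list of variables chosen by the Lasso says nothing about how many of them are spurious. Sample splitting is a very general remedy. Wasserman and Roeder (2009) screen the variables on one half of the data and test them on the other. Meinshausen, Meier and B\"uhlmann (2009) repeat this over many splits and aggregate the p-values, so that the answer no longer hinges on one split. The screening algorithm only has to retain the active variables. In return, the tests see half of the sample, the recommended aggregation costs a factor of at least about four, and the FDR is bounded by $q\sum_{i\le p}1/i$ instead of $q$.

Later methods avoid parts of this price. Debiased estimators use all observations (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). Their FDR theory is asymptotic and needs weak correlations (Javanmard and Javadi, 2019), as does the theory of mirror statistics (Dai et al., 2023; Du et al., 2023). Guo and Shah (2023) calibrate an aggregated statistic for one hypothesis, assuming that it has a limit law. For Gaussian errors, finite-sample control after one split is available from knockoffs, which can reuse the first half (Barber and Cand\`es, 2019), or from conditional calibration on the second half (Fithian and Lei, 2022). Such procedures can be derandomized by averaging e-values (Ren and Barber, 2024; Papazoglou and Yin, 2026). Dependence cannot simply be ignored, since the procedure of Benjamini and Hochberg (1995), BH for short, can exceed its level for Gaussian statistics (Dobriban, 2026; Lyu and Wang, 2026).

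This article gives a multi-split method that is valid in finite samples for arbitrary algorithms and, in regular cases, returns the discoveries of full-sample BH. We know of no published method with both properties. The starting point is that negating the errors in the second half exchanges two vectors: the error of the average of the two half-sample estimates, and half their difference. The latter is observed. Both may depend on the split in any way, and a harmonic mean absorbs this dependence without losing a constant.

Several ingredients are borrowed. The link between random subsamples and sign changes goes back to Hartigan (1969), and sums and differences of half-sample estimates underlie mirror statistics. Exchangeable arrays of pairwise comparisons are used by Barber et al.\ (2021) and Guan (2024). The matrix inequality in our first proof is known in decision analysis (Stein and Mizzi, 2007). Bounding the false discovery proportion by a function of the null statistics follows Meinshausen (2006) and Su (2018), and bounding it by one e-value for the set of nulls follows Xu et al.\ (2025).

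Section 2 describes the method. Section 3 contains the results on error control and power, and the lower bound. Section 4 treats the debiased Lasso and Section 5 other error rates. All proofs are collected in the appendix.

\section{Sample Splitting and False Discoveries}
Consider $Y=X\beta+\varepsilon$ with an $n\times p$ design, $p\ge3$. If the design is random, finite-sample statements are conditional on it. Let $S=\{j:\beta_j\ne0\}$, $N=S^c$ and $\Lambda=\log p$. The FDR of a selection $\hat S$ is $\E Q_N(\hat S)$, where
\[ Q_I(R)=|R\cap I|/\max\{1,|R|\}. \]
Write $\bar\Phi$ for the normal tail function and $P(z)=2\bar\Phi(|z|)$. For $x\in\R^p$ and $t\ge0$ put
\[ V_I(t,x)=\#\{j\in I:P(x_j)\le t\}, \]
dropping the index when $I=\{1,\dots,p\}$. The BH set at level $a>0$ is $\BH_a(x)=\{j:P(x_j)\le ar/p\}$, where $r$ is the largest integer with $V(ar/p,x)\ge r$. It has $r$ elements. Products and quotients of vectors are taken coordinatewise.

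\subsection{The splits}
For $b=1,\dots,B$, independently:
\begin{enumerate}
\item Assign each observation to the first half $A$ by a fair coin toss.
\item From $X$, $A$ and $Y_A$, compute an estimate $\bin\in\R^p$, a vector $s$ of positive standard errors, and a $p\times|A^c|$ matrix $G$. The same algorithm is used in every split. It is arbitrary and may be randomized.
\item Put $\bout=GY_{A^c}$, and
\[ M=\tfrac12(\bin+\bout),\qquad D=\tfrac12(\bin-\bout). \]
\end{enumerate}
We indicate the split by a superscript. Let $Z^{(b)}=M^{(b)}/s^{(b)}$, and let $Z$ be the coordinatewise median of $Z^{(1)},\dots,Z^{(B)}$.

Call a split \emph{good} if $GX_{A^c}\beta=\beta$, and let $\pi$ be the probability that a split is not good. Typically Step 2 screens a set $\tilde S$ and $\bout$ is the least squares fit on $\tilde S$. The split is then good whenever $S\subseteq\tilde S$ and the fit has full rank. So $\pi\to0$ corresponds to the assumptions of Meinshausen et al.\ (2009). For error control, $\bin$ need not be unbiased and $s$ need not be accurate.

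\subsection{An explicit FDR bound}
Fix $\eta,\omega>0$ and $\kappa\ge1$. Define
\[ c(x)=\min\Big\{\kappa,\ \sup_{0\le t\le1}\frac{V(t,x)}{pt+\omega}\Big\},\qquad c_b=c(D^{(b)}/s^{(b)}). \]
This measures how far the number of large differences exceeds its nominal value. It will take the place of $\sum_{i\le p}1/i$. For a nonempty set $R$, put
\[ m_b(R)=\min_{0\le t\le1}\max\Big\{\frac1\kappa,\ \frac{pt+\omega}{|R|},\ \frac{\#\{j\in R:P(Z_j^{(b)})>t\}}{\eta|R|}\Big\}. \]
This is roughly the BH level at which split $b$ confirms nearly all of $R$. The bound is
\begin{equation}\label{explicit}
\hat q(R)=\frac1{B+1}\Big(1+\sum_{b=1}^B(\eta+c_b)\,m_b(R)\Big).
\end{equation}
Let $\hat S$ be the largest nonempty set of the form $\{j:|Z_j|\ge\tau\}$ with $\hat q\le q$, and let $\hat S=\emptyset$ if there is none. Beyond the $B$ fits, only sorting and counting are needed.

\subsection{A sharp FDR bound}
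The bound (\ref{explicit}) guards against every conceivable behavior of the active statistics. It is enough to guard against every value of $\beta$.

Choose a nominal level $q_0\in[\Lambda^{-2},1]$, possibly depending on $X$. Let $u$ be uniform on $[\log q_0-1/\Lambda,\log q_0]$ and independent of everything else. The level $e^u=q_0(1+O(1/\Lambda))$ is perturbed only to smooth the jumps of BH. Put
\[ L_I(x)=\E_u\,Q_I(\BH_{e^u}(x)),\qquad \Delta_b=\max_I|L_I(Z)-L_I(Z^{(b)})|. \]
With $N(\theta)=\{j:\theta_j=0\}$, define
\begin{equation}\label{sharp}
\hat q^*=\sup_{\theta\in\R^p}\frac1{B+1}\Big(1+\sum_{b=1}^B\max\Big\{1,\frac{\Delta_b}\eta\Big\}\Big[\eta+L_{N(\theta)}\Big(\frac{\theta+D^{(b)}}{s^{(b)}}\Big)\Big]\Big).
\end{equation}
Select $\hat S^*=\BH_{e^u}(Z)$ if $\hat q^*\le q$, and $\hat S^*=\emptyset$ otherwise.

\section{Error Control and Power}
\subsection{Assumptions}
Error control needs one assumption.

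\textbf{(A1)} \emph{Symmetry.} The errors $\varepsilon_i$ are independent and symmetric about zero.

They may have different distributions and need no moments. A second assumption is used only for power. Let $n,p\to\infty$, and call a sequence \emph{negligible} if it is $O(\Lambda^{-r})$ for every $r$. Write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix.

\textbf{(A2)} \emph{Linearity.} There are vectors $\psi_1,\dots,\psi_n\in\R^p$, a positive vector $\bar s$ and a correlation matrix $\Gamma$, which may depend on the data but not on the splits. For a negligible $\nu$, with probability at least $1-\nu$ over the data and one split,
\begin{gather}
\Big\|\frac{\bin-\beta}{\bar s}-2\sum_{i\in A}\psi_i\Big\|_\infty\le\nu,\quad
\Big\|\frac{\bout-\beta}{\bar s}-2\sum_{i\notin A}\psi_i\Big\|_\infty\le\nu,\quad
\Big\|\frac s{\bar s}-1\Big\|_\infty\le\nu,\label{lin}\\
\sum_i\|\psi_i\|_\infty^3\le\nu,\qquad\Big\|\sum_i\psi_i\psi_i^T-\Gamma\Big\|_\infty\le\nu.\label{mom}
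\end{gather}
The matrix $\Gamma$ is unrestricted. Our benchmark is BH applied to the ideal full-sample statistics $Z^*=\beta/\bar s+\sum_i\psi_i$.

\subsection{FDR control}
\begin{theo}\label{harm}
Assume (A1). Let $h$ be any positive function, which may depend on $X$ and $\beta$. Put
\[ \rho_b=\frac{h(D^{(b)},s^{(b)})}{h(M^{(b)}-\beta,s^{(b)})} \]
if split $b$ is good, and $\rho_b=1$ otherwise. Then, for all $n$, $p$ and $B$,
\[ \mathcal E=\frac{B+1}{1+\rho_1+\dots+\rho_B}\qquad\text{satisfies}\qquad\E\,\mathcal E\le1. \]
\end{theo}
Thus the harmonic mean of $1,1/\rho_1,\dots,1/\rho_B$ is an e-value. The terms $1/\rho_b$ are not e-values themselves, so this is not a merging rule in the sense of Vovk and Wang (2021). Suppose that $M-\beta$ is a fixed linear function of the errors, that the $D^{(b)}$ are its sign-flipped copies, and that $s$ is constant. Then $\mathcal E$ is the soft-rank e-value of Wang and Ramdas (2022), whose expectation is exactly one.

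\begin{theo}\label{fdr}
Assume (A1) and let $q\in(0,1)$. For every design, every algorithm and all $n$, $p$ and $B$,
\[ \E\Big[\max_{R:\,\hat q(R)\le q}Q_N(R)\Big]\le q+\frac\pi q,\qquad \E\,Q_N(\hat S^*)\le q+\frac\pi q, \]
where an empty maximum is zero. In particular, $\hat S$ has FDR at most $q+\pi/q$.
\end{theo}
The first bound allows any set with $\hat q(R)\le q$ to be chosen after looking at the data. The charge for failed screening does not grow with $B$.

\subsection{Power}
Let $\xi\sim\mathcal N(0,\Gamma)$, and define
\[ r^*=\sup_{\theta\in\R^p}\E_\xi L_{N(\theta)}(\theta+\xi),\qquad c^*=\E_\xi\,c(\xi). \]
Here $r^*$ is the exact worst-case FDR of BH at level $e^u$ for Gaussian statistics with correlation $\Gamma$. It is the best uniform guarantee for that procedure, even to someone who knows $\Gamma$ and needs no screening.

\begin{theo}\label{power}
Assume (A2) and take $\eta=1/\Lambda$.
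\begin{enumerate}
\item[(a)] With $\delta=\Lambda^{-4}$ and probability tending to one,
\[ \BH_{ae^{-\delta}}(Z^*)\subseteq\BH_a(Z)\subseteq\BH_{ae^{\delta}}(Z^*)\qquad\text{for all }a\ge\Lambda^{-3}. \]
\item[(b)] If $B\ge p\Lambda$, then $\hat q^*=r^*+o_P(1)$.
\item[(c)] If $\kappa\le\Lambda^2$, $\omega\ge1/\Lambda$ and $B/\kappa^2\to\infty$, then uniformly over $a\in[1/\kappa,1]$ with $R=\BH_a(Z)\neq\emptyset$,
\[ \hat q(R)\le(a+\omega/|R|)(c^*+o_P(1))+o_P(1). \]
\item[(d)] With $d=p^{-1}\sum_{j,k}\Gamma_{jk}^2$,
\[ c^*\le\min\big\{\log(1+p/\omega),\ (1+(d/\omega)^{1/3})^2\big\}. \]
If Simes' inequality $\Prob(\BH_a(\xi)\ne\emptyset)\le a$ holds for all $a$, then also $c^*\le1+\log\kappa$.
\end{enumerate}
\end{theo}
Parts (a) and (b) are the main result. Whenever full-sample BH has worst-case FDR below $q$ by a fixed margin, $\hat S^*$ lies, with probability tending to one, between two full-sample BH sets at levels $q_0(1+o(1))$. Neither set depends on the splits. This holds under strong dependence and for a bounded number of discoveries. For $\Gamma=I$ we have $r^*\le q_0$, so any fixed $q_0<q$ will do.

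Parts (c) and (d) give a similar conclusion for the explicit method. Fix $q'<q$ and $\kappa\ge1/q'$. If $\omega/d\to\infty$ and $|\BH_{q'}(Z^*)|/\omega\to\infty$ in probability, then
\[ \Prob\big(\BH_{q'}(Z^*)\subseteq\hat S\big)\to1. \]
Here $B$ may grow arbitrarily slowly, and $d$ is bounded whenever the eigenvalues of $\Gamma$ are.

\subsection{Why p-values are not enough}
Guo and Rao (2008) show that the correction of Benjamini and Yekutieli (2001) is sharp for BH. Some other rule might still be valid under all dependence and nearly as powerful as BH on independent data. The next result excludes this.

\begin{theo}\label{lower}
Fix $q\in(0,1/11)$. Let $\mathcal R$ be any rule, possibly randomized, that maps $p$ p-values to a selected set. Suppose its FDR is at most $q$ under every joint law with $\Prob(P_j\le t)\le t$ for all null $j$ and all $t$. For large $p$ there is a vector $\theta$ with at most $p^{0.41}$ nonzero entries such that, if $x\sim\mathcal N(\theta,I)$ and $P_j=P(x_j)$, then
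\[ \Prob\Big(|\BH_{C/\log p}(x)|\ge\max\{p^{1/5},\,2|\mathcal R|\}\Big)\ge1-11q. \]
The constant $C$ is absolute.
\end{theo}
Once the splits have been condensed into p-values of which only validity is known, the factor $\log p$ is therefore lost. The bounds (\ref{explicit}) and (\ref{sharp}) escape because they keep the differences $D^{(b)}$.

\section{The Debiased Lasso}
Let $\Theta$ be a matrix computed from $X$, with rows $\Theta_j^T$, such that
\begin{equation}\label{theta}
\|\Theta X^TX/n-I\|_\infty\le\Lambda/\sqrt n,\qquad\|X\Theta^T\|_\infty\le\Lambda
\end{equation}
outside an event of negligible probability. These linear constraints are of the type used by Javanmard and Montanari (2014). In the setting below $\Sigma^{-1}$ satisfies them, so a solution can be found without knowing $\Sigma$.

Let $\check\beta$ minimize $n^{-1}\|Y_A-X_Av\|_2^2+n^{-1/2}\Lambda\|v\|_1$ over $v$, and put
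\[ \bin=\check\beta+\tfrac2n\Theta X_A^T(Y_A-X_A\check\beta). \]
Let $\tilde S$ index the $k$ largest entries of $|\bin|$. Let $\tilde\beta$ be the least squares fit on $\tilde S$ in the second half, and put
\[ \bout=\tilde\beta+\tfrac2n\Theta X_{A^c}^T(Y_{A^c}-X_{A^c}\tilde\beta). \]
This is linear in $Y_{A^c}$, and the split is good if $S\subseteq\tilde S$ and the fit has full rank. Finally, take $s_j=\hat\sigma\|X\Theta_j\|_2/n$ with $\hat\sigma^2=\frac2n\|Y_A-X_A\check\beta\|_2^2$, replacing a zero $s_j$ by one.

\begin{theo}\label{lasso}
Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from zero and infinity. Let $\varepsilon\sim\mathcal N(0,\sigma^2I)$ be independent of $X$, with $\sigma>0$ fixed. Suppose that $n^\alpha\le p\le n^{1/\alpha}$, $|S|\le k\le p$ and $k(1+|S|)\le n^{1-\alpha}$ for some $\alpha>0$.

Then (A2) holds, with $Z^*\mid X\sim\mathcal N(\beta/\bar s,\Gamma)$ and $\Gamma$ the correlation matrix of $\Theta X^TX\Theta^T$. Moreover, with the tuning of Theorem \ref{power}(b), the FDR of $\hat S^*$ is at most $q+o(1)$ even if screening fails.
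\end{theo}
So $\hat S^*$ is valid if either screening or debiasing works.

As an illustration, let $\Sigma=\Theta=I$, in which case (A2) also holds with $\Gamma=I$. Take $p=2n$, $|S|\approx n^{0.05}$, $k\approx n^{0.94}$ and nonzero coefficients $\sigma\sqrt{2\Lambda/n}$. We measure z-statistics in units of $\sqrt{2\Lambda}$, to leading order. In either half the active statistics lie in $0.707\pm0.224$. The screening cutoff is $0.245$, and the Bonferroni threshold for $k$ tests is $0.970$. Screening therefore succeeds, but the single-split test finds no active variable. In the full sample the active statistics are centered at $1$ and the BH threshold is $0.975$. Both new methods find a proportion tending to one.

\section{Extensions}
Theorem \ref{harm} applies to any loss $L\in[0,1]$. Suppose that $U_b\ge0$ for all $b$, and $L\rho_b\le U_b$ on good splits. Let $\phi$ be the number of other splits, divided by $B+1$. On the event $1+\sum_bU_b\le(B+1)q$ we have $L/\mathcal E\le q+\phi$, and hence
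\begin{equation}\label{transfer}
L\le q\mathcal E+\phi/q.
\end{equation}
Indeed, this is trivial if $\mathcal E\ge1/q$, and otherwise $\mathcal E\phi\le\phi/q$. The right side of (\ref{transfer}) has expectation at most $q+\pi/q$.

For the family-wise error of a set $R$, fix $\tau$ and take $h(x,s)=\eta+1\{\max_{j\in N}|x_j|/s_j\ge\tau\}$. One may use $U_b=\eta+1\{\|D^{(b)}/s^{(b)}\|_\infty\ge\tau\}$ when $\min_{j\in R}|Z^{(b)}_j|\ge\tau$, and this number divided by $\eta$ otherwise. Likewise, the validity of (\ref{sharp}) uses nothing about BH. It holds for the expected loss of any decision rule, provided that the loss lies in $[0,1]$.

\section{Discussion}
The losses of the multi-split method arise from the way the splits are aggregated. The harmonic mean keeps the finite-sample protection against arbitrary screening, and asymptotically gives up nothing against full-sample BH.

The results have limits. The exact guarantee needs symmetric errors and is informative only when $\pi$ is small. The statements on power are asymptotic, and no simulations are reported. The bound (\ref{sharp}) maximizes over $\R^p$, and we do not know how to compute it efficiently. The explicit bound (\ref{explicit}) is shown to be lossless only for weak dependence and many discoveries.

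\appendix
\section{Proofs}

\begin{proof}[Proof of Theorem \ref{harm}]
By (A1), $\varepsilon=\zeta^0|\varepsilon|$ with $\zeta^0$ uniform on $\{-1,1\}^n$ and independent of $|\varepsilon|$. Condition on $|\varepsilon|$. Let $\zeta^b$ equal $\zeta^0$ on $A^{(b)}$ and $-\zeta^0$ elsewhere. Then $\zeta^0,\dots,\zeta^B$ are independent and uniform.

For $a\ne b$ in $\{0,\dots,B\}$, let $\rho_{ab}$ be the ratio in the theorem, computed from the response $X\beta+\zeta^a|\varepsilon|$ and the split $\{i:\zeta^a_i=\zeta^b_i\}$. If the algorithm is randomized, use one independent seed for each unordered pair. Put $\rho_{aa}=1$. The array is jointly exchangeable, and $\rho_{0b}=\rho_b$.

Exchanging $a$ and $b$ leaves the split and the first half of the response unchanged. Hence it does not affect $\bin$, $s$, $G$, or whether the split is good. It negates the errors in the second half. On a good split, $\bout=\beta+G\varepsilon_{A^c}$ becomes $2\beta-\bout$, which exchanges $M-\beta$ and $D$. Thus $\rho_{ab}\rho_{ba}=1$ in all cases.

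Put $x_a=1/\sum_b\rho_{ab}$. By the arithmetic--geometric mean inequality,
\[ \sum_ax_a=\sum_{a,b}x_a^2\rho_{ab}=\frac12\sum_{a,b}(x_a^2\rho_{ab}+x_b^2\rho_{ba})\ge\Big(\sum_ax_a\Big)^2. \]
So $\sum_ax_a\le1$. Exchangeability gives $\E\,\mathcal E=(B+1)\E x_0\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fdr}]
For the first claim take
\[ h(x,s)=\eta+\min\Big\{\kappa,\ \sup_{0\le t\le1}\frac{V_N(t,x/s)}{pt+\omega}\Big\}. \]
Then $h(D^{(b)},s^{(b)})\le\eta+c_b$. Let $H=h(M^{(b)}-\beta,s^{(b)})$, which involves only the $Z^{(b)}_j$ with $j\in N$. Fix $R$ and $t$, and let $w=\#\{j\in R:P(Z_j^{(b)})>t\}$. If $H=\eta+\kappa$, then $Q_N(R)\le H/\kappa$. Otherwise
\[ |R\cap N|\le V_N(t,Z^{(b)})+w\le(H-\eta)(pt+\omega)+w\le H\max\{pt+\omega,\,w/\eta\}. \]
So $Q_N(R)\le Hm_b(R)$, and $Q_N(R)\rho_b\le(\eta+c_b)m_b(R)$ on good splits. Now (\ref{transfer}) applies to every $R$ with $\hat q(R)\le q$, and its right side does not depend on $R$.

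For the second claim take $h(x,s)=\eta+L_N((\beta+x)/s)$. Since
\[ L_N(Z)\le L_N(Z^{(b)})+\Delta_b\le\max\{1,\Delta_b/\eta\}\,h(M^{(b)}-\beta,s^{(b)}), \]
the $b$th summand of (\ref{sharp}) at $\theta=\beta$ bounds $L_N(Z)\rho_b$ on good splits. The FDR of $\hat S^*$ equals $\E[L_N(Z)1\{\hat q^*\le q\}]$, and (\ref{transfer}) applies again.
\end{proof}

For Theorem \ref{power} we need a central limit theorem for the FDR of BH under arbitrary correlation. Throughout, $p$ is large, $\delta=\Lambda^{-4}$, $\kappa\le\Lambda^2$ and $\omega\ge1/\Lambda$. The letter $C$ denotes absolute constants.

Given $I$, call $x,y\in\R^p$ \emph{close} if, for $J=I$ and $J=\{1,\dots,p\}$,
\[ V_J(t,x)\le e^\delta V_J(e^\delta t,y)\quad\text{and}\quad V_J(t,y)\le e^\delta V_J(e^\delta t,x)\qquad\text{for all }t\ge p^{-2}. \]
We have $P(2\sqrt\Lambda)\le p^{-2}$, and $\log P$ is $C\sqrt\Lambda$-Lipschitz on $[-3\sqrt\Lambda,3\sqrt\Lambda]$. Suppose that, for every $j$,
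\begin{equation}\label{pert}
|x_j-y_j|\le\Lambda^{-6}(1+|y_j|)\quad\text{or}\quad\min\{|x_j|,|y_j|\}\ge2\sqrt\Lambda.
\end{equation}
Then for $t\ge p^{-2}$, $P(x_j)\le t$ implies $P(y_j)\le e^\delta t$, and the same holds with $x$ and $y$ exchanged. In particular, $x$ and $y$ are close for every $I$.

\begin{lemma}\label{cont}
If $x$ and $y$ are close, then $|L_I(x)-L_I(y)|\le C\Lambda^{-2}$ and $|c(x)-c(y)|\le C\Lambda^{-2}$.
\end{lemma}
\begin{proof}
Write $r_x(u)=|\BH_{e^u}(x)|$, $t_x(u)=e^ur_x(u)/p$ and $v_x(u)=V_I(t_x(u),x)$. All levels below exceed $1/p$. If $r_x(u)\ge1$, then $r'=V(e^\delta t_x(u),y)\ge e^{-\delta}r_x(u)$, so $e^{u+2\delta}r'/p\ge e^\delta t_x(u)$. It follows that $r_y(u+2\delta)\ge r'$ and $t_y(u+2\delta)\ge e^\delta t_x(u)$. Therefore
\[ r_x(u)\le e^\delta r_y(u+2\delta),\qquad v_x(u)\le e^\delta v_y(u+2\delta). \]
Both are trivial if $r_x(u)=0$. By symmetry, $r_y(u-2\delta)\le e^\delta r_x(u)$.

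Let $Q_x(u)=Q_I(\BH_{e^u}(x))$ and $\ell(u)=\log\max\{1,r_y(u)\}$. We obtain
\[ Q_x(u)\le e^{g(u)}Q_y(u+2\delta),\qquad g(u)=2\delta+\ell(u+2\delta)-\ell(u-2\delta). \]
As $Q_x\le1$, this gives $Q_x(u)-Q_y(u+2\delta)\le g(u)$. The function $\ell$ is nondecreasing with values in $[0,\Lambda]$, so the integral of $\ell(u+2\delta)-\ell(u-2\delta)$ is at most $4\delta\Lambda$. Averaging over an interval of length $1/\Lambda$ yields
\[ L_I(x)-L_I(y)\le2\delta+4\delta\Lambda^2+2\delta\Lambda, \]
where the last term accounts for shifting the interval by $2\delta$.

In the definition of $c$, replacing $t<p^{-2}$ by $p^{-2}$ costs a factor of at most $1+1/(p\omega)\le e^\delta$. Closeness then gives $c(x)\le e^{3\delta}c(y)$, and $c\le\Lambda^2$. Exchanging $x$ and $y$ finishes the proof.
\end{proof}

\begin{lemma}\label{clt}
Let fixed vectors $\psi_i$ satisfy (\ref{mom}), and let $W=\sum_i\zeta_i\psi_i$ with independent uniform signs $\zeta_i$. For $f=c$ and $f=L_I$, uniformly in $I$, $q_0$ and $\theta$,
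\[ |\E f(\theta+W)-\E f(\theta+\xi)|\le C\Lambda^{-2}. \]
\end{lemma}
\begin{proof}
We adapt the soft-maximum argument of Chernozhukov et al.\ (2013) to counts. Let $g(z)=1/(1+e^{-z})$. Let $T(x)$ be the vector with the $O(\Lambda^6)$ entries
\[ \log\Big(\frac1p+\sum_{j\in J}\sum_\pm g\big(\Lambda^7(\pm x_j-\tau)\big)\Big), \]
where $J$ is $I$ or $\{1,\dots,p\}$, and $\tau$ is a multiple of $\Lambda^{-5}$ in $[0,2\sqrt\Lambda]$.

We claim that $\|T(x)-T(y)\|_\infty\le\delta/2$ makes $x$ and $y$ close. The case $t\ge1$ is trivial, so let $t=P(z)$ with $0\le z\le2\sqrt\Lambda$. If $z\le3\Lambda^{-5}$, then $e^\delta t\ge1$ and again nothing needs proof. Otherwise choose a grid point $\tau\in(z-2\Lambda^{-5},z-\Lambda^{-5}]$. The double sum at $x$ is at least $(1-e^{-\Lambda^2})V_J(t,x)$. The double sum at $y$ is at most $V_J(P(z-3\Lambda^{-5}),y)+2pe^{-\Lambda^2}$. Hence
\[ (1-e^{-\Lambda^2})V_J(t,x)\le e^{\delta/2}\big(V_J(e^\delta t,y)+2/p\big). \]
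Since the counts are integers, the claim follows.

Define the $2\Lambda^6$-Lipschitz function
\[ F(v)=\inf_y\{f(y)+2\Lambda^6\|v-T(y)\|_\infty\}. \]
The claim, Lemma \ref{cont} and $0\le f\le\Lambda^2$ give $|F(T(x))-f(x)|\le C\Lambda^{-2}$. Let $\tilde F$ be the convolution of $F$ with $\mathcal N(0,\Lambda^{-24}I)$. It is within $C\Lambda^{-2}$ of $F$, and its partial derivatives of orders one to three are at most $\Lambda^C$.

For $r\le3$ we have $|g^{(r)}|\le Cg$. So the absolute partial derivatives of order $r$ of any entry of $T$, summed over all indices, total at most $C\Lambda^{7r}$. By the chain rule, $\tilde f=\tilde F\circ T$ satisfies
\[ \sum_{j,k}|\partial_{jk}\tilde f|+\sum_{j,k,l}|\partial_{jkl}\tilde f|\le\Lambda^C\qquad\text{everywhere.} \]
Replace the $\zeta_i$ one at a time by standard normal variables. By Taylor's formula, $\E\tilde f(\theta+W)$ changes by at most $C\Lambda^C\sum_i\|\psi_i\|_\infty^3$. Then move the covariance linearly from $\sum_i\psi_i\psi_i^T$ to $\Gamma$. By Gaussian integration by parts, the derivative of the expectation along this path is at most $\Lambda^C\nu$ in absolute value. Both errors are negligible.
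\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Call a split \emph{regular} if it satisfies (\ref{lin}). By Markov's inequality, with probability tending to one, (\ref{mom}) holds and at most a fraction $\sqrt\nu$ of the splits is irregular. We work on this event. Let
\[ W^{(b)}=\sum_{i\in A^{(b)}}\psi_i-\sum_{i\notin A^{(b)}}\psi_i. \]
Given the data, these are independent copies of $W$.

On regular splits $|Z_j^{(b)}-Z^*_j|\le3\nu(1+|Z_j^*|)$, and the median $Z_j$ inherits this bound. So any two of $Z$, $Z^*$ and a regular $Z^{(b)}$ satisfy (\ref{pert}). On regular splits the same holds for $(\theta+D^{(b)})/s^{(b)}$ and $\theta/\bar s+W^{(b)}$, for all $\theta$.

(a) Let $(x,y)$ be $(Z,Z^*)$ or $(Z^*,Z)$, and suppose that $\BH_a(x)$ has $r\ge1$ elements, with $a\ge1/p$. By (\ref{pert}), each of them has $P(y_j)\le e^\delta ar/p$. They therefore all belong to $\BH_{ae^\delta}(y)$.

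(b) On regular splits $\Delta_b\le C\Lambda^{-2}\le\eta$ by Lemma \ref{cont}. An irregular split contributes at most $2\Lambda$ to the sum in (\ref{sharp}). After rescaling $\theta$,
\[ \hat q^*=\sup_\theta\frac1B\sum_bL_{N(\theta)}(\theta+W^{(b)})+o_P(1). \]
By Hoeffding's inequality, $\|W\|_\infty>\Lambda$ has conditional probability at most $2pe^{-\Lambda^2/4}$. Obtain $\theta'$ by clipping $\theta$ to $[-2\Lambda,2\Lambda]^p$ and rounding to multiples of $\Lambda^{-6}$. If $\|W\|_\infty\le\Lambda$, then $\theta+W$ and $\theta'+W$ satisfy (\ref{pert}).

It therefore suffices to control the averages of $L_I(\theta'+W^{(b)})$ over at most $\exp(Cp\log\Lambda)$ pairs $(I,\theta')$. As $B\ge p\Lambda$, Hoeffding's inequality and a union bound put all of them within $o_P(1)$ of their conditional means. Lemma \ref{clt} now gives (b).

(c) Lemmas \ref{cont} and \ref{clt} and Chebyshev's inequality give $B^{-1}\sum_bc_b=c^*+o_P(1)$. On a regular split take $t=\min\{1,e^\delta a|R|/p\}$. No $j\in R$ has $P(Z_j^{(b)})>t$, so $m_b(R)\le e^\delta a+\omega/|R|$. On an irregular split, $t=0$ gives $m_b(R)\le\Lambda+\omega/|R|$. Insert these bounds in (\ref{explicit}), and note that $\delta\kappa\to0$ and $\sqrt\nu\kappa\Lambda\to0$.

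(d) We have $c(\xi)\le\sum_j(pP(\xi_j)+\omega)^{-1}$, whose expectation is $\log(1+p/\omega)$. Under Simes' inequality, $\Prob(c(\xi)>z)\le1/z$, and integration gives $c^*\le1+\log\kappa$.

For the remaining bound, the indicator $1\{P(\xi_j)\le t\}$ is an even function of $\xi_j$. Its Hermite expansion shows that two such indicators have covariance at most $\Gamma_{jk}^2t$. Thus $V(t,\xi)$ has mean at most $pt$ and variance at most $dpt$. Define $t_i$ by $pt_i+\omega=\omega(1+\gamma)^i$, and bound $V(t,\xi)$ by $V(t_i,\xi)$ on $[t_{i-1},t_i]$. This gives
\[ c^*\le(1+\gamma)\Big[1+\Big(\sum_{i\ge1}\frac{dpt_i}{(pt_i+\omega)^2}\Big)^{1/2}\Big]\le(1+\gamma)\Big[1+\Big(\frac d{\omega\gamma}\Big)^{1/2}\Big]. \]
Take $\gamma=(d/\omega)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mu=\sqrt{\Lambda/2}$, and let $F$ be the distribution function of the p-value of an $\mathcal N(\mu,1)$ statistic. For $t=P(z)$ with $z\ge0$, put $F_1(t)=\bar\Phi(z-\mu)$. Then $F_1\le F\le2F_1$.

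We have $d\log F_1/d\log t=\lambda(z-\mu)/\lambda(z)$, where $\lambda$ is the normal hazard rate. Since $\lambda$ is log-concave, this ratio increases with $z$. It tends to $1-\sqrt5/4<1/2$ at $t=p^{-4/5}$, and to $1-1/\sqrt3>1/3$ at $t=2^{15}p^{-3/4}$. Put $m=\lfloor(\log_2p)/20\rfloor$ and $t_i=2^ip^{-4/5}$ for $1\le i\le m$. For large $p$,
\begin{equation}\label{elast}
F(t)\le2F(t_i)\sqrt{t/t_i}\quad(t\ge t_i),\qquad F(2^{15}t_i)\ge16F(t_i).
\end{equation}

Let $n_i=mpt_i$. In model $i$, give mean $\mu$ to $\lfloor n_i/F(t_i)\rfloor$ uniformly chosen coordinates, called signals. Since $F(t_i)\ge p^{-0.156}$ for large $p$, there are at most $p^{0.41}$ signals. Let $K$ be the set of signals with p-value at most $t_i$. By (\ref{elast}) and Chebyshev's inequality, with probability $1-O(p^{-1/5})$, we have $|K|\le5n_i/4$ and at least $10n_i$ p-values are at most $2^{15}t_i$. On this event BH at level $2^{15}/(10m)$ selects at least $10n_i\ge p^{1/5}$ variables.

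We now build a dependent model with different labels. With probability $1/8$, draw $i$ uniformly and generate p-values from model $i$. Otherwise set all p-values to one and $K=\emptyset$. Extend $K$ uniformly at random to a set of size $p_1=\lceil\sqrt p\rceil$, and declare its complement $N$ to be the nulls. For $t<1$, (\ref{elast}) gives
\[ \E\#\{j\in N:P_j\le t\}\le\frac18\Big(pt+2p\sum_{i:t_i<t}\sqrt{tt_i}\Big)\le\frac{7.9}8pt\le(p-p_1)t. \]
The construction is invariant under permutations. Hence, conditionally on any value of $N$, each null p-value is valid, and so $\E Q_N(\mathcal R)\le q$.

Given the p-values and $K$, each index outside $K$ is null with probability at least $1-p_1/p$. If $|\mathcal R|>5n_i$ and $|K|\le5n_i/4$, then at least three quarters of $\mathcal R$ lie outside $K$. Consequently
\[ \frac1m\sum_i\Prob_i(|\mathcal R|>5n_i)\le\frac{32}3q+o(1). \]
Some $i$ and some placement of the signals satisfy the same bound. As $32/3<11$, the theorem follows.
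\end{proof}

\begin{proof}[Proof of Theorem \ref{lasso}]
Write $\lesssim$ for an inequality up to a fixed power of $\Lambda$, valid outside an event of negligible probability. Let $\hat\Sigma_A=2X_A^TX_A/n$. The entries of $X$ and $\varepsilon$ are $\lesssim1$. By (\ref{theta}) and Hoeffding's inequality for the coin tosses, $\|I-\Theta\hat\Sigma_A\|_\infty\lesssim n^{-1/2}$, and likewise for $A^c$. Moreover,
\begin{align*}
\bin-\beta&=\tfrac2n\Theta X_A^T\varepsilon_A+(I-\Theta\hat\Sigma_A)(\check\beta-\beta),\\
\bout-\beta&=\tfrac2n\Theta X_{A^c}^T\varepsilon_{A^c}+(I-\Theta\hat\Sigma_{A^c})(\tilde\beta-\beta).
\end{align*}
Put $\bar s_j=\sigma\|X\Theta_j\|_2/n$ and $\psi_{ij}=(X\Theta_j)_i\varepsilon_i/(n\bar s_j)$. The diagonal of the first constraint in (\ref{theta}) and the Cauchy--Schwarz inequality give $1/\bar s_j\lesssim\sqrt n$. So $\|\psi_i\|_\infty\lesssim n^{-1/2}$, and Bernstein's inequality yields (\ref{mom}).

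We have $\|\hat\Sigma_A-\Sigma\|_\infty\lesssim n^{-1/2}$ and $|S|\le n^{(1-\alpha)/2}$. Hence $v^T\hat\Sigma_Av/\|v\|_2^2$ is bounded away from zero on the cone $\|v_N\|_1\le3\|v_S\|_1$. The penalty $\Lambda/\sqrt n$ exceeds $2\|\frac2nX_A^T\varepsilon_A\|_\infty$ outside an event of negligible probability. Under these two conditions, the Lasso bounds of Bickel et al.\ (2009, Theorem 7.2) read
\[ \|\check\beta-\beta\|_1\lesssim|S|/\sqrt n,\qquad\|X_A(\check\beta-\beta)\|_2^2\lesssim|S|. \]
The first remainder is therefore $\lesssim|S|/n$. Also $|\hat\sigma-\sigma|\lesssim\sqrt{(1+|S|)/n}$ and $\|\bin-\beta\|_\infty\lesssim n^{-1/2}$.

If $j\in S$ is not screened, then some null variable is, because $k\ge|S|$. Thus $|\beta_j|\le2\|\bin-\beta\|_\infty$, and $\|\beta_{\tilde S^c}\|_2\lesssim\sqrt{|S|/n}$.

The singular values of a standard Gaussian $r\times l$ matrix, $l\le r$, lie in $\sqrt r\pm(\sqrt l+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). As $k\Lambda=o(n)$, a union bound shows that all principal submatrices of $\hat\Sigma_{A^c}$ of size at most $2k$ have eigenvalues bounded away from zero and infinity, outside an event of negligible probability.

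Let $\tilde\beta_0$ be the least squares fit on $\tilde S$ to the noiseless response $X_{A^c}\beta$. Then $\|X_{A^c}(\tilde\beta_0-\beta)\|_2\le\|X_{A^c}\beta_{\tilde S^c}\|_2$, so $\|\tilde\beta_0-\beta\|_1\lesssim\sqrt{k|S|/n}$. This contributes $\lesssim\sqrt{k|S|}/n$ to the second remainder. Given $X$, $A$ and $Y_A$, each entry of $(I-\Theta\hat\Sigma_{A^c})(\tilde\beta-\tilde\beta_0)$ is centered normal with standard deviation $\lesssim\sqrt k/n$. After division by $\bar s$, both remainders are $\lesssim n^{-\alpha/2}$. This proves (\ref{lin}).

Finally, $r^*$ is a function of $X$, and $\E[L_N(Z^*)\mid X]\le r^*$. By Theorem \ref{power}(b) and Lemma \ref{cont}, for every $\gamma>0$,
\[ \E Q_N(\hat S^*)\le\E[L_N(Z^*)1\{r^*\le q+\gamma\}]+o(1)\le q+\gamma+o(1).\qedhere \]
\end{proof}

\section*{References}
\small
Barber, R. F. and Cand\`es, E. J. (2019). A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.} 47, 2504--2537.

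Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. \emph{Ann. Statist.} 49, 486--507.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. R. Stat. Soc. B} 57, 289--300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.} 29, 1165--1188.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Dai, C., Lin, B., Xing, X. and Liu, J. S. (2023). False discovery rate control via data splitting. \emph{J. Amer. Statist. Assoc.} 118, 2503--2520.

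Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366.

Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. Preprint.

Du, L., Guo, X., Sun, W. and Zou, C. (2023). False discovery rate control under general dependence by symmetrized data aggregation. \emph{J. Amer. Statist. Assoc.} 118, 607--621.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \emph{Ann. Statist.} 52.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference} 138, 3176--3188.

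Hartigan, J. A. (1969). Using subsample values as typical values. \emph{J. Amer. Statist. Assoc.} 64, 1303--1317.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased Lasso. \emph{Electron. J. Stat.} 13, 1212--1253.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.

Lyu, C. and Wang, R. (2026). On the false discovery rate of one-sided p-values under Gaussian dependence. arXiv:2611.19589.

Meinshausen, N. (2006). False discovery control for multiple tests of association under general dependence. \emph{Scand. J. Statist.} 33, 227--237.

Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). P-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104, 1671--1681.

Papazoglou, T. and Yin, G. (2026). Bayesian mirror for false discovery rate control. arXiv:2611.38639.

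Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging e-values for false discovery rate control. \emph{J. R. Stat. Soc. B} 86, 122--154.

Stein, W. E. and Mizzi, P. J. (2007). The harmonic consistency index for the analytic hierarchy process. \emph{European J. Oper. Res.} 177, 488--497.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42, 1166--1202.

Vovk, V. and Wang, R. (2021). E-values: calibration, combination and applications. \emph{Ann. Statist.} 49, 1736--1754.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. \emph{J. R. Stat. Soc. B} 84, 822--852.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Ann. Statist.} 37, 2178--2201.

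Xu, Z., Solari, A., Fischer, L., de Heide, R., Ramdas, A. and Goeman, J. (2025). Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76, 217--242.

\end{document}
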